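\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\fd}{\mathfrak d}
\newcommand{\bt}{\mathbf t}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Illusory contours at right angles]{Illusory contours at right angles to a slowly varying stimulus in a neural field near threshold}
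\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the visual MacKay effect, illusory contours cross those of the stimulus at right angles. We prove that an isotropic Amari-type neural field selects this angle by itself, when it is close to its Turing threshold $\mu_c$ and the stimulus varies slowly. The kernel is a balanced difference of Gaussians and the response is a sigmoid whose slope has a nondegenerate maximum at zero. The input is $h(\eps x)$, where $h$ is any smooth bounded pattern with uniformly regular contours, and the coupling is $\mu_c(1+\delta)$ with $0\le\delta\le\eps\ll1$. Illusions set in at $\delta\sim\Lambda_*\eps^{4/3}$. The sharp constant $\Lambda_*$ is given by the slope of $h$, the curvature of its contours and the ground state energy of Montgomery's quartic oscillator. For $\eps^{4/3}\ll\delta\ll\eps$, every stable stationary state carries stripes along every contour of the stimulus, and these stripes are orthogonal to the contour up to a mean angle $O(\delta/\eps)$. No symmetry of the stimulus or of the solution is assumed. For periodic stimuli, and with linear adaptation near its oscillatory threshold, generic solutions never come to rest and obey the same orientation law in a time-averaged sense.

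\smallskip
\noindent\textbf{MSC codes.} 92C20, 35B36, 45G10, 45K05, 81Q20.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{s:intro}

A visual illusion contains structure that is absent from the image on the retina, and so it carries information about the circuits that process this image. For geometric hallucinations, Ermentrout and Cowan \cite{EC} traced this structure to a Turing instability of a neural field model of the primary visual cortex (V1). Their model is isotropic, so it fixes the wavelength of the cortical stripes and leaves their direction free. In illusions induced by a stimulus, the direction is not free. This paper studies how the stimulus determines it.

\subsection{The right angle in the MacKay effect}

MacKay \cite{MacKay} observed that a regular pattern of lines evokes a second, moving pattern whose lines are roughly perpendicular to the first. Rays (a funnel pattern) evoke circles, and circles (a tunnel pattern) evoke rays. The effect is local, since a piece of the stimulus evokes the corresponding piece of the illusion. Billock and Tsou \cite{BT} found a related orthogonal response under flicker. The retino-cortical map $re^{i\vartheta}\mapsto(\log r,\vartheta)$ is conformal, so a right angle in the visual field is a right angle in V1.

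Tamekue, Prandi and Chitour \cite{TPC} modelled the effect by the Amari-type equation \cite{Amari}
\begin{equation}\label{NF}\tag{NF}
\partial_ta=-a+\mu\,\omega*f(a)+I,\qquad x\in\R^2,
\end{equation}
where $a$ is the cortical activity, $I$ the sensory input, $\omega$ an isotropic kernel and $f$ a response function. They take $\mu<\|\omega\|_{L^1}^{-1}$. The stationary output is then unique and has every symmetry of the input, so a pure funnel cannot evoke circles. They obtain circles by adding a step function to the funnel. These circles run parallel to the edge of the step, and so their direction is supplied by the added term. The same approach is applied to localized stimuli in \cite{TPC2} and to time-periodic ones in \cite{BP}. Nicks \emph{et al.}\ \cite{Nicks} obtain an orthogonal response to straight periodic stripes from a spatial resonance. They use a state-dependent input, formal amplitude equations and simulations.

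These works leave open whether \eqref{NF} itself prefers the right angle, for a stimulus of general shape and with nothing added to it. We prove that it does, near the Turing threshold and for stimuli that vary slowly on the scale of the kernel.

\subsection{Strategy of study and presentation of our results}

\subsubsection{Strategy of study}

Let $I(x)=h(\eps x)$, and let $\mu=\mu_c(1+\delta)$, where $\mu_c$ is the Turing threshold and $k$ the critical wave number. The stimulus partly saturates the neurons, except on its contours $\{I=0\}$. A pattern can therefore grow only in a band around a contour. In a band of width $L$, saturation lowers the gain by about $\eps^2L^2$.

Confinement to the band also has a cost. By the uncertainty principle, it spreads the wave vector by $1/L$ in the direction normal to the contour. This moves the wave vector off the critical circle $|\xi|=k$ by about $1/L$ in general, but only by $1/L^2$ if the wave vector is tangent to the contour. The two total costs are
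\[
\min_L\,(L^{-2}+\eps^2L^2)\approx\eps
\qquad\text{and}\qquad
\min_L\,(L^{-4}+\eps^2L^2)\approx\eps^{4/3}.
\]
For $\delta$ between these two values, only stripes perpendicular to the contour should survive.

This comparison of second and fourth order costs is known in the physics of patterns with an imposed ramp in the control parameter. It is used there through amplitude equations and simulations; see Malomed and Nepomnyashchy \cite{MN}, Rapp, Bergmann and Zimmermann \cite{RBZ}, and \cite{Coelho,HM}. Here the ramp is created by the response to the input, and the contours are curved. We do not use an amplitude approximation. We prove estimates for \emph{all} bounded stationary solutions of the nonlinear equation. To our knowledge, no such orientation theorem was available for neural fields.

\subsubsection{Presentation of results}

The assumptions are stated in Section~\ref{s:assumptions}. In short, $\omega$ is a balanced difference of Gaussians, $f'$ has a nondegenerate maximum at $0$, the contours of $h$ are uniformly regular, and $0\le\delta\le\eps\ll1$.

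Theorem~\ref{thm:main} gives the onset and the direction of the illusion. To each contour point we attach an explicit number $\Lambda$, which increases with the slope of $h$ and with the absolute curvature of the contour. Let $\Lambda_*$ be its infimum, and fix $\eta\in(0,1)$. If $\delta\le(1-\eta)\Lambda_*\eps^{4/3}$, the stationary state is unique and equals the stimulus up to $O(\eps^2)$. Near each contour point where $\delta\ge(1+\eta)\Lambda\eps^{4/3}$, every stable state contains an illusory pattern. The wave vectors of this pattern lie at mean distance $O(\delta/\eps)$ from the two critical vectors tangent to the contour.

Theorem~\ref{thm:geometry} describes what is seen when activity is read as a black and white image, as in \cite{TPC}. For $\eps^{4/3}\ll\delta\ll\eps$, the zero level-set of every stable state contains arcs almost perpendicular to the contour of the stimulus. Their total length is much greater than that of the contour itself. In particular, a pure funnel evokes arcs of circles across its rays, and a pure tunnel evokes radial segments across its circles.

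Theorem~\ref{thm:motion} concerns motion. We add linear adaptation, take a periodic stimulus, and place $\mu$ near the oscillatory threshold. Generic solutions then do not converge. In time average, their deviation from equilibrium nearly satisfies the equations of waves that have crests perpendicular to the contours and run along them in either direction.

\subsection{Structure of the paper}

Section~\ref{s:assumptions} fixes the assumptions and the scales. Section~\ref{s:stationary} constructs stable states and proves an energy estimate. The orthogonal response is established in Section~\ref{s:orthogonal} and its moving version in Section~\ref{s:motion}. Section~\ref{s:discussion} discusses the scope of the results. The Appendix contains the computation of the threshold and a bilinear estimate.

\subsection{General notations}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2$, and $|E|$ for the area of a set $E$. The Fourier transform is $\widehat v(\xi)=(2\pi)^{-1}\int v(x)e^{-ix\cdot\xi}dx$, and $m(D)$ is the Fourier multiplier with symbol $m$. We fix $\chi_0\in C_c^\infty(B(0,2))$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $B(0,1)$.

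Positive constants $c,C$ may depend on $\omega,f,h$ and on parameters fixed in a statement. They never depend on $\eps$, $\delta$, the solution or the base point. The symbol $o(1)$ refers to $\eps\to0$, with the same uniformity. Throughout, $\eps$ is sufficiently small.

\section{Assumptions on parameters and representation of stimuli}\label{s:assumptions}

\subsection{Assumptions on the Amari-type equation}

The response function $f$ is smooth and bounded, and
\begin{equation}\label{eq:f}
f(0)=0,\qquad 0<f'(s)<f'(0)=1\ \text{ for }s\ne0,\qquad \beta:=-\tfrac12f'''(0)>0 .
\end{equation}
Thus $f'(s)=1-\beta s^2+O(s^3)$. An example is $\tanh$, but $f$ need not be odd. The kernel is
\[
\omega(x)=\frac{1}{2\pi\sigma_1^2}e^{-|x|^2/2\sigma_1^2}-\frac{1}{2\pi\sigma_2^2}e^{-|x|^2/2\sigma_2^2},\qquad0<\sigma_1<\sigma_2 .
\]
Convolution with $\omega$ has symbol $W(|\xi|^2)$, where $W(s)=e^{-\sigma_1^2s/2}-e^{-\sigma_2^2s/2}\ge0$. The function $W$ has a unique maximum point $k^2>0$, and $\mu_c=1/W(k^2)$. We set
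\[
Kv=\mu_c\,\omega*v,\qquad\cA=\mathrm{Id}-K .
\]
The symbol of $\cA$ is $\alpha(|\xi|^2)$, where $\alpha=1-\mu_cW$. With $d=\sigma_1^2\sigma_2^2/8$, we have for $s\ge0$
\begin{equation}\label{eq:symbol}
c\min\{1,(s-k^2)^2\}\le\alpha(s)\le C(s-k^2)^2,\qquad|\alpha(s)-d(s-k^2)^2|\le C|s-k^2|^3 .
\end{equation}

\subsection{Stimuli and their contours}

Let $h:\R^2\to\R$ be smooth and bounded together with each of its derivatives. We assume that
\begin{equation}\label{eq:h}
\Gamma:=h^{-1}(\{0\})\neq\emptyset,\qquad\inf_{\R^2}\,(|h|+|\nabla h|)>0 .
\end{equation}
The input is $I(x)=h(\eps x)$, and its contours form the set $\Gamma_\eps=\eps^{-1}\Gamma$. The funnel and the tunnel are $h(y)=\cos y_2$ and $h(y)=\cos y_1$. Following \cite{EC,TPC}, a function is displayed in black and white according to its sign. The perceived contours of a state $a$ are therefore its zero level-set.

For $y\in\Gamma$, let $p=|\nabla h(y)|$ and let $\varkappa$ be the curvature of $\Gamma$ at $y$. Define
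\begin{equation}\label{eq:Lambda}
\Lambda(y)=\Lambda_M\Big[4d\beta p^2\big(\beta p^2+4dk^4\varkappa^2\big)\Big]^{1/3},\qquad\Lambda_*=\inf_\Gamma\Lambda ,
\end{equation}
where
\[
\Lambda_M=\inf_{\sigma\in\R}\ \inf\operatorname{spec}\Big(-\frac{d^2}{ds^2}+\Big(\frac{s^2}{2}-\sigma\Big)^2\Big).
\]
This family of operators on $L^2(\R)$ was studied by Montgomery \cite{Mont}. It is known that $\Lambda_M>0$ \cite[Corollary 2.2]{HL}, so $\Lambda_*>0$.

\emph{Adapted coordinates} at $x_0\in\Gamma_\eps$ are orthonormal coordinates centred at $x_0$, with $e_2$ along $\nabla I(x_0)$. Then $\bt=e_1$ is tangent to the contour. With $p$ and $\varkappa=-\partial_1^2h/p$ evaluated at $\eps x_0$, we have
\begin{equation}\label{eq:taylor}
|I-pP|\le C\big(\eps|x|\,|I|+\eps^3|x|^3\big),\qquad P(x):=\eps x_2-\tfrac12\eps^2\varkappa x_1^2 .
\end{equation}
Indeed, the Taylor remainder is $O(\eps^2|x||x_2|+\eps^3|x|^3)$, and $\eps|x_2|\le C(|I|+\eps^2|x|^2)$. Following the gradient lines of $h$ and using \eqref{eq:h}, we also get
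\begin{equation}\label{eq:dist}
|I(x)|\ge c\min\{1,\eps\dist(x,\Gamma_\eps)\}.
\end{equation}
The deviation from stripes of wave number $k$ perpendicular to the contour at $x_0$ is measured by
\[
\fd(\xi)=\min\{|\xi-k\bt|,|\xi+k\bt|\}.
\]

\subsection{Scales}

We always assume $0\le\delta\le\eps$. Except in Section~\ref{s:motion}, we take $\mu=\mu_c(1+\delta)$. Set
\[
\ell=\max\{\delta,\Lambda_*\eps^{4/3}\}^{-1/2},\qquad\theta=\frac1{\eps\ell^2},\qquad\lambda=\eps^2\ell^3 .
\]
Thus $\ell=\delta^{-1/2}$ and $\theta=\delta/\eps$ when $\delta\ge\Lambda_*\eps^{4/3}$. In all cases,
\begin{equation}\label{eq:scales}
\eps^{-1/2}\le\ell\le C\eps^{-2/3},\quad c\eps^{1/3}\le\theta\le1,\quad\lambda\le C,\quad\eps\ell=\lambda\theta=o(1),\quad\ell^{-1}=\lambda\theta^2 .
\end{equation}
The two costs described in the introduction are collected in
\[
\cE(v)=\langle\cA v,v\rangle+\beta\|Iv\|^2,\qquad\|v\|_*^2=\|v\|^2+\ell^2\cE(v).
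\]
We shall use the nonlocal form of the IMS localization formula \cite{CFKS}. For real $\chi$ and $v$, the symmetry of $\omega$ gives
\begin{equation}\label{eq:IMS}
\langle\cA(\chi v),\chi v\rangle=\langle\cA v,\chi^2v\rangle+\frac{\mu_c}2\iint\omega(x-y)\big(\chi(x)-\chi(y)\big)^2v(x)v(y)\,dx\,dy .
\end{equation}
Let $\sum_j\chi_j^2=1$ be a dilate of a fixed smooth periodic partition, with supports in discs of radius $R\ell$. Summing \eqref{eq:IMS} yields
\begin{equation}\label{eq:IMS2}
\Big|\sum_j\langle\cA(\chi_jv),\chi_jv\rangle-\langle\cA v,v\rangle\Big|\le C(R\ell)^{-2}\|v\|^2,
\end{equation}
with $C$ independent of $R$.

\section{Stationary states and their stability}\label{s:stationary}

Above $\mu_c$ the stationary state need not be unique. The stable states then play the role of the output.

\begin{definition}
A \emph{stationary state} is a function $a\in L^\infty(\R^2)$ such that
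\begin{equation}\label{SS}\tag{SS}
a=I+\mu\,\omega*f(a).
\end{equation}
It is \emph{stable} if the spectrum of $v\mapsto-v+\mu\,\omega*(f'(a)v)$ on $L^2(\R^2)$ lies in the closed left half-plane.
\end{definition}

Stationary states are smooth and satisfy $|a|\le M_0-1$, where $M_0=1+\|h\|_\infty+2\mu_c\|\omega\|_{L^1}\|f\|_\infty$. Conjugation by $f'(a)^{1/2}$ makes the linearization self-adjoint. Hence $a$ is stable if and only if
\begin{equation}\label{eq:stable}
\int\frac{|\psi|^2}{f'(a)}\ge(1+\delta)\langle K\psi,\psi\rangle\qquad\text{for all }\psi\in L^2 .
\end{equation}

\begin{proposition}\label{pro:existence}
There exists a stable stationary state.
\end{proposition}

\begin{proof}
Minimize
\[
\int_{B(0,n)}\Big(\int_0^{\phi(x)}f^{-1}(s)\,ds-I(x)\phi(x)\Big)dx-\frac\mu2\langle\omega*\phi,\phi\rangle
\]
over functions $\phi$ that vanish outside $B(0,n)$ and satisfy $f(-M_0)\le\phi\le f(M_0)$. This set is weakly compact in $L^2$. The first term is convex and continuous, and the second is weakly continuous. So there is a minimizer $\phi_n$.

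Put $a_n=I+\mu\,\omega*\phi_n$. The optimality condition says that, on $B(0,n)$, $f^{-1}(\phi_n)$ is the projection of $a_n$ onto $[-M_0,M_0]$. Since $|a_n|\le M_0-1$, the constraint is inactive and $\phi_n=f(a_n)$ there. The second variation gives \eqref{eq:stable} for $a_n$ and all bounded $\psi$ supported in $B(0,n)$. The $a_n$ are uniformly bounded and uniformly Lipschitz. Any locally uniform limit of a subsequence satisfies \eqref{SS} and \eqref{eq:stable}.
\end{proof}

We compare an arbitrary stationary state $a$ with the approximate solution $b=I+\mu\,\omega*f(I)$. Its residual is
\[
r=I+\mu\,\omega*f(b)-b=\mu\,\omega*\big(f(b)-f(I)\big).
\]
As $\omega$ is even and has zero integral, convolution with $\omega$ maps $G(\eps x)$ to $\eps^2\widetilde G(\eps x)$, with $\|\widetilde G\|_{C^j}\le C\|G\|_{C^{j+2}}$. Therefore, for each $j$,
\begin{equation}\label{eq:b}
\|b-I\|_{C^j}\le C_j\eps^2,\qquad\|r\|_{C^j}\le C_j\eps^4 .
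\end{equation}
Set
\[
u=a-b,\qquad w=f(a)-f(b),\qquad N=\eps^2+\sup_{x\in\R^2}\|w\|_{L^2(B(x,\ell))}.
\]
Then $u=(1+\delta)Kw+r$ and $|w|\le|u|\le C|w|$. Since $1-f'(s)\ge cs^2$ on $[-M_0,M_0]$,
\begin{equation}\label{eq:coercive}
(u-w)w=w\int_b^a(1-f')\ge c(a^2+b^2)w^2\ge c'(I^2+w^2)w^2-C\eps^4w^2 .
\end{equation}
Multiplying the equation for $u$ by $\chi^2w$ and using \eqref{eq:IMS}, we obtain
\begin{multline}\label{eq:energy}
\int\chi^2(u-w)w+(1+\delta)\langle\cA(\chi w),\chi w\rangle\\
=\delta\|\chi w\|^2+\langle\chi r,\chi w\rangle+\frac\mu2\iint\omega(x-y)\big(\chi(x)-\chi(y)\big)^2w(x)w(y)\,dx\,dy .
\end{multline}
We use this with cutoffs, and with the weights
\begin{equation}\label{eq:rho}
\rho(x)=e^{-\nu|x-\bar x|/\ell},\qquad0<\nu\le1,\quad\bar x\in\R^2 .
\end{equation}
These satisfy $(\rho(x)-\rho(y))^2\le\nu^2\ell^{-2}|x-y|^2e^{|x-y|}\rho(x)\rho(y)$. For $\chi=\rho$, the last term of \eqref{eq:energy} is thus at most $C\nu^2\ell^{-2}\|\rho w\|^2$, with $C$ independent of $\nu$.

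\begin{lemma}\label{lem:energy}
Every stationary state satisfies $N^2\le C\theta$. If $\chi$ is Lipschitz, supported in a disc of radius $R\ell$, and $|\chi|+\ell|\nabla\chi|\le1$, then
\begin{equation}\label{eq:local}
\|\chi w\|_*^2+\ell^2\int\chi^2w^4\le C_RN^2 .
\end{equation}
\end{lemma}

\begin{proof}
For such a $\chi$ we have $\|\chi r\|\le C_R\eps^4\ell\le C_R\ell^{-2}\eps^2$. So the right-hand side of \eqref{eq:energy} is at most $C_R\ell^{-2}N^2$, and \eqref{eq:local} follows from \eqref{eq:coercive}.

Next take $\chi=\rho$ with $\nu=1$. In the same way,
\[
\int(I^2+w^2)\rho^2w^2\le C_1\ell^{-2}\big(\|\rho w\|^2+\eps^4\big).
\]
The set where $I^2+w^2\ge2C_1\ell^{-2}$ therefore contributes at most $\frac12(\|\rho w\|^2+\eps^4)$ to $\|\rho w\|^2$. Hence
\[
\|\rho w\|^2\le\eps^4+4C_1\ell^{-2}\int_S\rho^2,\qquad S=\{I^2\le2C_1\ell^{-2}\}.
\]
Suppose that a disc of radius $\ell$ meets $S$. By \eqref{eq:h} and $\eps\ell=o(1)$, the derivative of $I$ in some fixed direction is at least $c\eps$ on the whole disc. So $S$ has area at most $C/\eps$ in that disc. Summing over a lattice of discs gives $\int_S\rho^2\le C/\eps$. Thus $\|\rho w\|^2\le C\theta$ for every $\bar x$.
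\end{proof}

The next lemma shows that a stable state must differ from the stimulus wherever a pattern of low energy is available.

\begin{lemma}\label{lem:visible}
For each $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. Suppose that $|I|\le c_\gamma$ on $\supp\psi$ and $\cE(\psi)\le(1-\gamma)\delta\|\psi\|^2$. If $|a|\le M_0$ and the inequality in \eqref{eq:stable} holds for $\psi$, then
\[
\int(a-I)^2|\psi|^2\ge c_\gamma\,\delta\,\|\psi\|^2 .
\]
\end{lemma}

\begin{proof}
We have $1/f'(s)-1\le\beta s^2+C|s|^3$ on $[-M_0,M_0]$. Where $|I|$ is small enough, this gives $1/f'(a)-1\le(1+\gamma)\beta I^2+C_\gamma(a-I)^2$. Since $\delta\le\gamma$, \eqref{eq:stable} implies
\[
\delta\|\psi\|^2\le(1+\gamma)\cE(\psi)+C_\gamma\int(a-I)^2|\psi|^2 .
\]
The first term on the right is at most $(1-\gamma^2)\delta\|\psi\|^2$.
\end{proof}

\section{On the orthogonal response}\label{s:orthogonal}

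We call $U=a-I$ the \emph{illusory part} of a stationary state $a$. The two main results hold under the assumptions of Section~\ref{s:assumptions}.

\begin{theorem}[Onset and direction]\label{thm:main}
Let $\eta\in(0,1)$. There are $\eps_0,c,C>0$ and $R\ge2$ such that the following holds for $0<\eps\le\eps_0$, $0\le\delta\le\eps$ and $\mu=\mu_c(1+\delta)$.
\begin{enumerate}
\item If $\delta\le(1-\eta)\Lambda_*\eps^{4/3}$, there is exactly one stationary state, and $\|U\|_{C^1}\le C\eps^2$.
\item Let $x_0\in\Gamma_\eps$ satisfy $\delta\ge(1+\eta)\Lambda(\eps x_0)\eps^{4/3}$, and let $\chi(x)=\chi_0(\sqrt\delta\,(x-x_0)/R)$. Every stationary state satisfies
\begin{equation}\label{eq:main}
\int\Big(1+\frac{I^2}\delta\Big)(\chi U)^2\,dx\le C\,\frac\delta\eps,\qquad
\int\fd(\xi)\,|\widehat{\chi U}(\xi)|^2\,d\xi\le C\Big(\frac\delta\eps\Big)^2 .
\end{equation}
Every stable stationary state also satisfies
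\begin{equation}\label{eq:lower}
\|\chi U\|^2\ge c\,\frac\delta\eps .
\end{equation}
\end{enumerate}
\end{theorem}

For a stable state, the mean of $\fd$ against the normalized power spectrum of $\chi U$ is thus $O(\delta/\eps)$. The first bound in \eqref{eq:main} locates the illusion, in mean square, in the band where $|I|=O(\sqrt\delta)$. This band has width of order $\sqrt\delta/\eps\ge c\eps^{-1/3}$, which is many wavelengths. Its area in the support of $\chi$ is of order $1/\eps$.

\begin{theorem}[Perceived contours]\label{thm:geometry}
There are $c,R,\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$ and $R'\ge1+\pi/k$, there is $M$ with the following property. Assume that
\[
M\eps^{4/3}\le\delta\le\eps/M,\qquad\mu=\mu_c(1+\delta).
\]
Let $a$ be a stationary state, $x_0\in\Gamma_\eps$, and $\cB=B(x_0,R/\sqrt\delta)$.
\begin{enumerate}
\item There is a set $G\subset\cB$ with $|\cB\setminus G|\le\eta/\eps$ such that, for each $x\in G$, there are $A_x\ge0$ and $\phi_x\in\R$ with
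\begin{equation}\label{eq:planewave}
\big\|a(x+z)-I(x)-A_x\cos(k\,\bt\cdot z+\phi_x)\big\|_{C^1(\{|z|\le R'\})}\le\eta\sqrt\delta .
\end{equation}
\item If $a$ is stable, then $A_x\ge\max\{c\sqrt\delta,2|I(x)|\}$ on a subset of $G$ of area at least $c/\eps$. Moreover, $a^{-1}(\{0\})\cap\cB$ contains arcs of total length at least $c/\eps$ whose tangents make an angle at most $\eta/c$ with the normal to $\Gamma_\eps$ at $x_0$.
\end{enumerate}
\end{theorem}

By comparison, the contour of the stimulus has length $O(\eps^{-2/3})$ in $\cB$.

\subsection{A priori analysis}

The right angle comes from the following uncertainty inequality.

\begin{lemma}\label{lem:uncertainty}
If $x_0\in\Gamma_\eps$ and $v\in L^2$ is supported in $B(x_0,R\ell)$, then
\[
\int\min\{1,\fd(\xi)\}\,|\widehat v(\xi)|^2\,d\xi\le C_R\,\theta\,\|v\|_*^2 .
\]
\end{lemma}

\begin{proof}
Use adapted coordinates and assume $\|v\|_*=1$. By \eqref{eq:taylor} and $\eps^3\ell^3\le C\eps$, we have $\|Pv\|\le C/\ell$. For every $m\in C_c^\infty(\R^2)$,
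\begin{equation}\label{eq:commutator}
[P,m(D)]=i\eps(\partial_2m)(D)-i\eps^2\varkappa\,(\partial_1m)(D)\,x_1+\tfrac12\eps^2\varkappa\,(\partial_1^2m)(D).
\end{equation}
Choose a real $\varphi\in C_c^\infty(\R)$ with $\varphi(s)=s-k^2$ on $[0,4k^2]$, and take
\[
m(\xi)=\varphi(|\xi|^2)\tanh(\xi_2/\theta).
\]
By \eqref{eq:symbol}, $\|m(D)v\|\le\|\varphi(-\Delta)v\|\le C/\ell$. The functions $\partial_1m$ and $\partial_1^2m$ are bounded uniformly in $\theta$. Applying \eqref{eq:commutator} to $v$ and pairing with $v$, we get
\[
\eps\Big|\int\partial_2m\,|\widehat v|^2\Big|\le2\|Pv\|\,\|m(D)v\|+C\eps^2\ell\le C\eps\theta .
\]
Now
\[
\partial_2m=2\varphi'(|\xi|^2)\,\xi_2\tanh(\xi_2/\theta)+\theta^{-1}\varphi(|\xi|^2)\cosh^{-2}(\xi_2/\theta).
\]
The second term contributes at most $C/(\theta\ell)\le C\theta$ to the integral. The first term is bounded, and it is at least $2(|\xi_2|-\theta)$ for $|\xi|\le2k$. Since $\int_{|\xi|\ge2k}|\widehat v|^2\le C\ell^{-2}$, we deduce
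\[
\int_{|\xi|\le2k}|\xi_2|\,|\widehat v|^2\le C\theta .
\]
Finally, $\fd(\xi)\le2|\xi_2|+\big||\xi|-k\big|$, and $\int\min\{1,||\xi|-k|\}|\widehat v|^2\le C/\ell\le C\theta$ by \eqref{eq:symbol}.
\end{proof}

We also need the bottom of the spectrum of $\cE$. In adapted coordinates, we attach to a function $\psi(X,Y)$ the wave packet
\begin{equation}\label{eq:packet}
\psi_\eps(x)=e^{ikx_1}\psi(x_1/\ell,\eps\ell x_2),\qquad\|\psi_\eps\|^2=\eps^{-1}\|\psi\|^2,
\end{equation}
and the quadratic form
\[
q_\lambda(\psi)=d\,\big\|(2ik\partial_X+\lambda\partial_Y^2)\psi\big\|^2+\beta p^2\big\|(Y-\tfrac12\lambda\varkappa X^2)\psi\big\|^2 .
\]
The first operator is that of Newell and Whitehead \cite{NW}. If $\psi$ has compact support, then $\psi_\eps$ is supported in $B(x_0,C_\psi\ell)$, because $1/(\eps\ell)=\theta\ell\le\ell$. The next two results are proved in the Appendix.

\begin{proposition}\label{pro:spectrum}
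\leavevmode
\begin{enumerate}
\item For $\lambda\ge0$, $p>0$ and $\varkappa\in\R$, the infimum of $q_\lambda(\psi)/\|\psi\|^2$ over Schwartz functions, or over $C_c^\infty$, is $\lambda^{2/3}\Lambda$, with $\Lambda$ given by \eqref{eq:Lambda}.
\item For each fixed nonzero $\psi\in C_c^\infty$,
\[
\ell^2\cE(\psi_\eps)/\|\psi_\eps\|^2\le q_\lambda(\psi)/\|\psi\|^2+o(1).
\]
\item Fix $\iota>0$ and let $V=\beta\min\{I^2,\iota^2\}$. Uniformly in $v\in L^2(\R^2)$,
\[
\langle\cA v,v\rangle+\int V|v|^2\ge(\Lambda_*-o(1))\,\eps^{4/3}\|v\|^2 .
\]
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:bilinear}
Let $\Pi$ be the Fourier projection onto $\{k/2\le|\xi|\le3k/2\}$. Then $\|\Pi(v^2)\|\le C\ell^{-1}\|v\|_*^2$ for every $v\in L^2\cap L^4$.
\end{lemma}

\subsection{The response above the onset}

\begin{proposition}\label{pro:direction}
Let $x_0\in\Gamma_\eps$, $R\ge1$ and $\chi=\chi_0((x-x_0)/(R\ell))$. Every stationary state satisfies
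\begin{gather}
\int(1+\ell^2I^2+\ell^2U^2)(\chi U)^2+\ell^2\|(\Delta+k^2)(\chi U)\|^2\le C_R\,\theta,\label{eq:U1}\\
\int\fd(\xi)(1+|\xi|)^{8}\,|\widehat{\chi U}|^2\le C_R\,\theta^2 .\label{eq:U2}
\end{gather}
\end{proposition}

\begin{proof}
Since $|U|\le C(|w|+\eps^2)$, Lemma~\ref{lem:energy} bounds the integral in \eqref{eq:U1}. Next, write
\[
\chi U=(1+\delta)K(\chi w)+e,\qquad e=(1+\delta)[\chi,K]w+\chi\,(r+b-I).
\]
The kernel of $[\chi,K]$ is $\mu_c\,\omega(x-y)(\chi(x)-\chi(y))$. It vanishes unless $x$ or $y$ lies in $\supp\chi$. It is bounded by $C\ell^{-1}e^{-|x-y|}$, and so are its $x$-derivatives up to order five. With \eqref{eq:b}, this gives
\[
\|e\|_{H^5}^2\le C(\ell^{-2}N^2+\eps^4\ell^2)\le C\theta\ell^{-2}\le C\theta^2 .
\]
The symbol of $K$ decays rapidly, and $\|\chi w\|_*^2\le C\theta$. So \eqref{eq:symbol} gives the rest of \eqref{eq:U1}, and Lemma~\ref{lem:uncertainty} applied to $\chi w$ gives \eqref{eq:U2}.
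\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item (2)]
Here $\ell=\delta^{-1/2}$ and $\theta=\delta/\eps$, so \eqref{eq:main} follows from Proposition~\ref{pro:direction}.

The hypothesis gives $\lambda^{2/3}\Lambda=\eps^{4/3}\Lambda/\delta\le1-\eta/2$. Thus $(\lambda,p,\varkappa)$ lies in a fixed compact subset of $[0,\infty)\times(0,\infty)\times\R$ on which this inequality holds. At each point of that set, Proposition~\ref{pro:spectrum}(1) provides $\psi\in C_c^\infty$ with $q_\lambda(\psi)<(1-\eta/3)\|\psi\|^2$. This condition is open in the parameters, so finitely many functions $\psi$ suffice. Choose $R$ so that $\chi=1$ on the supports of all the corresponding packets.

For one of these packets, Proposition~\ref{pro:spectrum}(2) gives $\cE(\psi_\eps)\le(1-\eta/4)\delta\|\psi_\eps\|^2$. On its support, $|I|\le C\eps\ell=o(1)$. If $a$ is stable, Lemma~\ref{lem:visible} and \eqref{eq:packet} yield
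\[
\|\psi\|_\infty^2\|\chi U\|^2\ge\int U^2|\psi_\eps|^2\ge c\,\delta\,\eps^{-1}\|\psi\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geometry}]
For large $M$ we have $\ell=\delta^{-1/2}$, $\theta\le1/M$, $\lambda\le M^{-3/2}$ and $\eps\le M^{-6}$. We use adapted coordinates.

\emph{Step 1: a set where the illusion dominates the stimulus.} Fix a nonzero $\zeta\in C_c^\infty(-1,1)$, and let $\psi=\zeta(X/R_0)\zeta(Y/s)$ with $0<s\le1\le R_0$. Then $q_0(\psi)\le C(R_0^{-2}+s^2)\|\psi\|^2$. Fix $R_0$ large and put $R=4R_0$. If $s$ is small, and $M$ is large depending on $s$, Proposition~\ref{pro:spectrum}(2) gives $\cE(\psi_\eps)\le\frac12\delta\|\psi_\eps\|^2$. For stable $a$, Lemma~\ref{lem:visible} then gives
\[
\int U^2|\psi_\eps|^2\ge2c_1^2\,\delta\,\|\psi_\eps\|^2,
\]
with $c_1>0$ independent of $s$. By \eqref{eq:taylor}, $|I|\le C\sqrt\delta\,(s+\lambda R_0^2+o(1))$ on $\supp\psi_\eps$. We now fix $s$ so that this is at most $c_1\sqrt\delta/4$ for all large $M$.

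Let $E=\{x\in\supp\psi_\eps:|U(x)|\ge c_1\sqrt\delta\}$. Then $E\subset B(x_0,R\ell/2)$ and $\int_EU^2\ge c\delta/\eps$. By \eqref{eq:U1}, $\int_EU^4\le C\delta^2/\eps$. The Cauchy--Schwarz inequality gives $|E|\ge c_2/\eps$. The constants $c_1,c_2,R$ do not depend on $\eta$, $R'$ or $M$.

\emph{Step 2: approximation by plane waves.} For any stationary state, put
\[
\Theta(x)=\|\partial_2U\|_{H^3(B(x,R'))}+\|(\partial_1^2+k^2)U\|_{H^2(B(x,R'))}.
\]
Apply \eqref{eq:U2} with $2R$ in place of $R$. By Fubini's theorem, $\int_\cB\Theta^2\le C_{R'}\theta^2$.

By Sobolev embedding, $\Theta(x)$ controls $\partial_2U$ in $C^1$ and $(\partial_1^2+k^2)U$ in $C^0$ on $B(x,R')$. Let $A_x\cos(kz_1+\phi_x)$ have the same value and derivative at $z_1=0$ as $U(x+z_1e_1)$. Use Duhamel's formula on the line $z_2=0$, and then integrate in $z_2$. This gives
\[
\|U(x+z)-A_x\cos(kz_1+\phi_x)\|_{C^1(\{|z|\le R'\})}\le C'_{R'}\Theta(x).
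\]
Let $G=\{x\in\cB:C'_{R'}\Theta(x)\le\eta\sqrt\delta/2\}$. By Chebyshev's inequality,
\[
|\cB\setminus G|\le\frac{C_{R'}\theta^2}{\eta^2\delta}=\frac{C_{R'}\theta}{\eta^2\eps}\le\frac\eta\eps
\]
for large $M$. Also, $I(x+z)-I(x)$ is $O(R'\eps)=o(\sqrt\delta)$ in $C^1$. This proves item (1).

\emph{Step 3: the zero level-set.} Let $a$ be stable and $\eta_0\le\frac12\min\{c_1,c_2\}$. Then $|E\cap G|\ge c_2/(2\eps)$. For $x\in E\cap G$, \eqref{eq:planewave} at $z=0$ gives $A_x\ge c_1\sqrt\delta/2\ge2|I(x)|$.

If $\eta_0$ is small enough, then $|\cos(kz_1+\phi_x)|\le3/4$ at each zero of $a(x+\cdot)$ in $\{|z|\le R'\}$. At such a zero, $|\partial_1a|\ge kA_x/2$ and $|\partial_2a|\le\eta\sqrt\delta$. So the zero level-set is a smooth curve there, with tangent within an angle $C\eta$ of $e_2$. For each $|z_2|\le1$, the function $a(x+z)$ changes sign on $|z_1|\le\pi/k$. Hence these curves have length at least $2$ in $B(x,1+\pi/k)$. A maximal family of disjoint discs of this radius centred in $E\cap G$ has at least $c/\eps$ members. This proves item (2).
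\end{proof}

The second estimate in \eqref{eq:main} has the optimal order among stationary states. In particular, the condition $\delta\ll\eps$ is needed for it to force a right angle. We do not claim that the oblique states constructed below are stable.

\begin{proposition}\label{pro:sharp}
Let $h(y)=\sin y_2$, $x_0=0$, $R\ge2$ and $\chi=\chi_0(\sqrt\delta\,x/R)$. There are $c,M>0$ such that, for small $\eps$ and $M\eps^{4/3}\le\delta\le\eps$, some stationary state satisfies $\int\fd\,|\widehat{\chi U}|^2\ge c\,(\delta/\eps)^2$.
\end{proposition}

\begin{proof}
Let $s>0$ be small, $k_2=s^2\theta$ and $k_1=(k^2-k_2^2)^{1/2}$. Repeat the proof of Proposition~\ref{pro:existence} on the cylinder of period $2\pi/k_1$ in $x_1$, with the sets $\{|x_2|\le n\}$ in place of discs. We get a stationary state with this period which satisfies \eqref{eq:stable} on the cylinder.

Take $\psi=e^{i(k_1x_1+k_2x_2)}\zeta(\eps\ell x_2/s)$, with $\zeta$ as above. On the cylinder, \eqref{eq:symbol} gives
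\[
\cE(\psi)\le C\|(\Delta+k^2)\psi\|^2+\beta\|I\psi\|^2\le C\delta\,(s^2+\lambda^2s^{-4})\|\psi\|^2 .
\]
Fix $s$ small and then take $M$ large, so that this is at most $\frac12\delta\|\psi\|^2$. Apply Lemma~\ref{lem:visible} on the cylinder and sum over the periods in $|x_1|\le\ell$. This gives $\|\chi U\|^2\ge c\theta$.

By periodicity, translating $\chi U$ by one period only changes the cutoff, by $O(1/\ell)$. Hence \eqref{eq:U1} gives
\[
\int\Big((|\xi|^2-k^2)^2+|e^{2\pi i\xi_1/k_1}-1|^2\Big)|\widehat{\chi U}|^2\le C\theta\ell^{-2}.
\]
If $\fd(\xi)\le k_2/2$, then
\[
\tfrac34k_2^2\le k_2^2-\xi_2^2=(k^2-|\xi|^2)+(\xi_1^2-k_1^2)\le\big||\xi|^2-k^2\big|+C|e^{2\pi i\xi_1/k_1}-1| .
\]
These frequencies therefore carry mass at most $C\theta\ell^{-2}k_2^{-4}=Cs^{-8}\lambda^2\theta$. For large $M$, this is less than half of $\|\chi U\|^2$. On the remaining frequencies, $\fd\ge s^2\theta/2$.
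\end{proof}

\subsection{The response below the onset}

Off the contours, $f''(I)$ need not vanish, and quadratic interactions could sustain patterns such as hexagons below the linear threshold. Lemma~\ref{lem:bilinear} rules this out to leading order.

\begin{proof}[Proof of Theorem~\ref{thm:main}, item (1)]
Here $\ell^{-2}=\Lambda_*\eps^{4/3}$ and $\delta\le(1-8\gamma)\ell^{-2}$, with $\gamma=\eta/8$. Let $a$ be a stationary state. From $u=(1+\delta)Kw+r$ and Lemma~\ref{lem:energy},
\begin{equation}\label{eq:sup}
\|w\|_\infty\le\|u\|_{C^1}\le CN=o(1).
\end{equation}
Let $\iota>0$ be small, to be fixed later. Constants in Steps 1 and 2 do not depend on $\iota$, and $\eps$ is small depending on $\iota$.

\emph{Step 1: sharp coercivity.} Let $F(s)=f^{-1}(s)-s$ on $f([-M_0,M_0])$. Then $F'(s)=\beta s^2+O(s^3)$, and $F'(s)>0$ for $s\neq0$. So, for small $\iota$,
\begin{equation}\label{eq:F}
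F'(s)\ge(1-\gamma)\beta\min\{s^2,4\iota^2\}.
\end{equation}
Let $J$ be the projection of $f(b)$ onto $[-\iota,\iota]$. As $|w|\le\iota$, we have $\min\{|f(b)+\sigma w|,2\iota\}\ge|J+\sigma w|$ for $0\le\sigma\le1$. Therefore
\[
(u-w)w=w^2\int_0^1F'(f(b)+\sigma w)\,d\sigma\ge(1-\gamma)\beta\,(J^2w^2+Jw^3).
\]
Also, $\beta J^2\ge(1-\gamma)V-C\eps^2$, with $V$ as in Proposition~\ref{pro:spectrum}(3). Take $\chi=\rho$ in \eqref{eq:energy}. By that proposition, the left-hand side is at least
\[
(1-4\gamma)\ell^{-2}\|\rho w\|^2-\beta\Big|\int\rho^2Jw^3\Big| .
\]
Fix $\nu$ in \eqref{eq:rho}, depending only on $\gamma$ and $\omega$, so that the right-hand side is at most $(1-7\gamma)\ell^{-2}\|\rho w\|^2+\langle\rho r,\rho w\rangle$. We obtain
\begin{equation}\label{eq:cubic}
\|\rho w\|^2\le C\ell^2\Big|\int\rho^2Jw^3\Big|+C\eps^2N .
\end{equation}

\emph{Step 2: the cubic term.} Take a partition $\sum_j\chi_j^3=1$, where $\chi_j\ge0$, $|\nabla\chi_j|\le C/\ell$, and $\chi_j$ is supported in $B(\ell j,\ell)$ for $j\in\Z^2$. Let $\rho_j$ be the supremum of $\rho$ on that disc, so that $\sum_j\rho_j^2\le C$. With $w_j=\chi_jw$ and $g_j=\rho^2J\chi_jw$,
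\[
\int\rho^2Jw^3=\sum_j\Big(\langle g_j,\Pi(w_j^2)\rangle+\langle(1-\Pi)g_j,w_j^2\rangle\Big).
\]
Since $|J|\le|I|+C\eps^2$, \eqref{eq:local} and Lemma~\ref{lem:bilinear} give
\[
\|g_j\|\le C\rho_j^2N/\ell,\qquad\|\Pi(w_j^2)\|\le CN^2/\ell,\qquad\|w_j^2\|\le CN/\ell .
\]
Next, $|J|\le\iota$ and $\ell|\nabla J|\le C\eps\ell\le\iota$. So \eqref{eq:local} applies to the cutoff $\rho^2J\chi_j/(C\iota\rho_j^2)$, and
\[
\|(1-\Pi)g_j\|\le C\langle\cA g_j,g_j\rangle^{1/2}\le C\iota\rho_j^2N/\ell .
\]
Insert these bounds in \eqref{eq:cubic} and take the supremum over the centre of $\rho$. We get
\[
N^2\le C(N+\iota)N^2+C\eps^2N .
\]
Fix $\iota$ with $C\iota\le1/4$. Since $N=o(1)$, it follows that $N\le C\eps^2$. By \eqref{eq:sup} and \eqref{eq:b}, $\|a-I\|_{C^1}\le C\eps^2$.

\emph{Step 3: uniqueness.} For two stationary states, put $u=a_1-a_2$ and $w=f(a_1)-f(a_2)$. Identity \eqref{eq:energy} holds with $r=0$. Both states equal $I+O(\eps^2)$, so \eqref{eq:F} gives $(u-w)w\ge((1-\gamma)^2V-C\eps^2)w^2$. Step 1 now gives \eqref{eq:cubic} with zero right-hand side. Thus $w=0$ and $a_1=a_2$. Existence is Proposition~\ref{pro:existence}.
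\end{proof}

\section{On the motion of the illusory contours}\label{s:motion}

To allow oscillations we add linear adaptation, as in \cite{CE,Nicks}:
\begin{equation}\label{NFA}\tag{NFA}
\partial_ta=-a-gz+\mu\,\omega*f(a)+(1+g)I,\qquad\tau\partial_tz=a-z .
\end{equation}
The factor $1+g$ only normalizes the input. We fix $g,\tau>0$ with $g\tau>1$, and set
\[
\gamma_0=1+\frac1\tau,\qquad\Omega=\frac{\sqrt{g\tau-1}}{\tau},\qquad\mu=\gamma_0\mu_c(1+\delta).
\]
Without input, the rest state loses stability at $\delta=0$, with temporal frequency $\Omega$. We assume that $h$ is periodic with respect to a lattice $\mathcal L$. We work on the torus $\T_\eps=\R^2/\eps^{-1}\mathcal L$, where \eqref{NFA} defines a smooth global flow on $H^2(\T_\eps)^2$. Let
\[
Z=(\nabla h)(\eps x)\cdot\nabla ,
\]
which differentiates across the contours.

\begin{theorem}[Moving illusions]\label{thm:motion}
Under these assumptions, let $\eta\in(0,1)$, let $\eps$ be small, and let $(1+\eta)\Lambda_*\eps^{4/3}\le\delta\le\eps$. Then \eqref{NFA} has a unique equilibrium $(a_*,a_*)$ on $\T_\eps$, and $\|a_*-I\|_\infty\le C\eps$. For all initial data outside a meagre subset of $H^2(\T_\eps)^2$, the solution does not converge, and $u=a-a_*$ satisfies $\int_0^\infty\|u\|^2dt=\infty$ and
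\[
\limsup_{T\to\infty}\frac{\displaystyle\int_0^T\Big(\|Iu\|^2+\|Zu\|^2+\|(\Delta+k^2)u\|^2+\|(\partial_t^2+\Omega^2)u\|^2\Big)dt}{\displaystyle\int_0^T\|u\|^2\,dt}\le C\,\frac\delta\eps .
\]
\end{theorem}

\begin{remark}
Let $\delta\ll\eps$. The first term places $u$ near the contours, where $Z$ is close to $p\,\partial_2$ in adapted coordinates. The common kernel of $\partial_2$, $\Delta+k^2$ and $\partial_t^2+\Omega^2$ is spanned by the waves $\cos(kx_1\pm\Omega t+\phi)$. For a tunnel stimulus, such waves appear in the visual field as radial segments turning clockwise or counterclockwise. The theorem does not decide between travelling waves and their standing superpositions.
\end{remark}

We first put Lemma~\ref{lem:uncertainty} in global form.

\begin{lemma}\label{lem:global}
For real $v$ in $L^2(\R^2)$ or in $L^2(\T_\eps)$, we have $\|ZKv\|^2\le C\theta\|v\|_*^2$.
\end{lemma}

\begin{proof}
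On $\R^2$, take the partition of \eqref{eq:IMS2} with supports in discs $B_j$ of radius $\ell$, and put $v_j=\chi_jv$. Then $\sum_j\|v_j\|_*^2\le C\|v\|_*^2$. Young's inequality gives $\sum_j\|[\chi_j,\nabla K]v\|^2\le C\ell^{-2}\|v\|^2$. It is thus enough to bound $\|ZKv_j\|_{L^2(B_j)}^2$ by $C\theta\|v_j\|_*^2$.

Suppose that $B_j$ is within distance $\ell$ of a point of $\Gamma_\eps$. In coordinates adapted to this point, $Z=p\,\partial_2+O(\eps\ell)\nabla$ on $B_j$, and the bound follows from Lemma~\ref{lem:uncertainty}. Otherwise, \eqref{eq:dist} gives $|I|\ge c\eps\ell$ on $B_j$, so $\|v_j\|\le C\theta\|v_j\|_*$.

For periodic $v$, apply the result to $\chi_0(x/n)v$, divide by $n^2$, and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:motion}]
\emph{Step 1: the equilibrium.} Equilibria solve $z=a$ and
\[
a=I+\frac{\gamma_0(1+\delta)}{1+g}Kf(a).
\]
Since $\gamma_0<1+g$ and $0\le K\le\mathrm{Id}$, the right-hand side is a contraction of $L^2(\T_\eps)$, uniformly for small $\eps$. Its fixed point satisfies $\|a_*-I\|\le C\|Kf(I)\|\le C\eps$. The operator $K$ is uniformly bounded from $L^2(\T_\eps)$ to $L^\infty$, so $\|a_*-I\|_\infty\le C\eps$.

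\emph{Step 2: instability.} Take the packet $\psi_\eps$ from the proof of Theorem~\ref{thm:main}(2), at a minimum point of $\Lambda$. Its support embeds in $\T_\eps$. The bound on $\cE(\psi_\eps)$ holds on the torus too, since its proof only uses \eqref{eq:symbol} and local computations. As $(a_*-I)^2=o(\delta)$, Lemma~\ref{lem:visible} shows that \eqref{eq:stable} fails for $a_*$ and $\psi_\eps$. Hence the compact operator $\mu\,\omega*(f'(a_*)\,\cdot\,)$ has a real eigenvalue $\gamma_1>\gamma_0$. Its eigenfunction gives an invariant plane of the linearization of \eqref{NFA}, on which the trace is $\gamma_1-\gamma_0>0$.

The linearization is a compact perturbation of the matrix
\[
\mathsf M=\begin{pmatrix}-1&-g\\1/\tau&-1/\tau\end{pmatrix},
\]
whose eigenvalues have negative real parts. So its unstable subspace has finite, positive dimension. Apply the centre-stable manifold theorem \cite[Theorem III.7]{Shub} to the time-one map. It says that the points whose forward orbits stay near the equilibrium lie in a Lipschitz graph over the centre-stable subspace. This graph is nowhere dense, and the time-one map is a homeomorphism. The initial data of convergent solutions therefore form a meagre set.

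If $\int_0^\infty\|u\|^2dt<\infty$, then $\omega*(f(a)-f(a_*))\in L^2(0,\infty;H^2)$, and the solution converges by Duhamel's formula. From now on we may assume that this integral is infinite.

\emph{Step 3: an energy identity.} Since $f$ is bounded, we have $|a|+|z|+|\partial_ta|\le C$ after a finite time, which we take as the time origin. Below, $O(1)$ denotes a quantity bounded in $T$, which may depend on $\eps$ and on the solution. Put $w=f(a)-f(a_*)$ and $\zeta=z-a_*$. Then
\[
\partial_t(u,\zeta)=\mathsf M(u,\zeta)+\big(\gamma_0(1+\delta)Kw,0\big).
\]
Let $(v_1,v_2)$ solve $\partial_t(v_1,v_2)=\mathsf M(v_1,v_2)+(\gamma_0w,0)$ with zero initial data. It is bounded. The difference $u-(1+\delta)Kv_1$ and its time derivative decay exponentially in $H^2$.

Put $e=w-v_1$ and $\varpi=\tau/(g\tau-1)$. Then $\partial_tv_1=v_1/\tau-gv_2+\gamma_0e$ and $1+\varpi/\tau=\varpi g$. We use a multiplier of Popov type \cite{Popov}:
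\begin{align*}
w(v_1-\varpi\partial_tv_1)-w^2+(1+\varpi\gamma_0)e^2
&=-\varpi v_1\partial_tv_1-\varpi g\,e\,(v_1-v_2)\\
&=-\frac\varpi2\,\partial_t\Big[v_1^2+\frac g{\gamma_0}\big(v_1^2-2v_1v_2+g\tau v_2^2\big)\Big].
\end{align*}
The functions $K^{1/2}w$, $K^{1/2}v_1$, $K^{1/2}v_2$ solve the same linear equations, so they satisfy the same identity. Integrate that identity in space and time and multiply by $1+\delta$. The term $\langle w,\partial_tu\rangle$ is the time derivative of a bounded quantity. We are left with
\[
\int_0^T\Big(\langle u-w,w\rangle+(1+\delta)\langle\cA w,w\rangle+(1+\delta)(1+\varpi\gamma_0)\langle Ke,e\rangle\Big)dt=\delta\int_0^T\|w\|^2dt+O(1).
\]
As in \eqref{eq:coercive}, $(u-w)w\ge(cI^2-C\eps^2)w^2$. Writing $S_T=\int_0^T\|u\|^2dt$ and recalling that $\ell^{-2}=\delta$, we get
\begin{equation}\label{eq:average}
\int_0^T\big(\|w\|_*^2+\ell^2\langle Ke,e\rangle\big)dt\le CS_T+O(1).
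\end{equation}

\emph{Step 4: the four terms.} Up to an exponentially decaying term, $u=(1+\delta)K(w-e)$. We have $|u|\le C|w|$ and
\[
\|Ke\|_{H^2}^2\le C\langle Ke,e\rangle,\qquad\|(\Delta+k^2)Kw\|^2\le C\langle\cA w,w\rangle .
\]
By \eqref{eq:average} and Lemma~\ref{lem:global}, the time integrals of the first three terms are at most $C\theta S_T+O(1)$.

For the last term, put $n=\mu\,\omega*w-\gamma_0u$. It equals $\gamma_0(1+\delta)Ke$ up to a decaying term, so $\int_0^T\|n\|^2\le C\ell^{-2}S_T+O(1)$. Eliminating $\zeta$ gives
\[
(\partial_t^2+\Omega^2)u=\partial_tn+n/\tau .
\]
The equations and the bound on $\partial_ta$ give $\|\partial_t^2n\|\le C(\|u\|+\|\zeta\|)$. The equation for $\zeta$ gives $\int_0^T\|\zeta\|^2\le S_T+O(1)$. Integrating by parts,
\[
\int_0^T\|\partial_tn\|^2\le\int_0^T\big(\ell\|n\|^2+\ell^{-1}\|\partial_t^2n\|^2\big)+O(1)\le C\ell^{-1}S_T+O(1).
\]
Since $\ell^{-1}\le C\theta$ and $S_T\to\infty$, the theorem follows.
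\end{proof}

\section{Discussion}\label{s:discussion}

In the regime studied here, the right angle follows from two ingredients of \eqref{NF}: an isotropic kernel with a preferred wavelength, and a saturating response. It needs neither orientation-selective cells nor a term added to the stimulus. The law is local and holds for curved contours, so it treats funnels, tunnels and spirals alike. Formula \eqref{eq:Lambda} also makes a quantitative prediction. For straight contours, the excess coupling needed for an illusion is proportional to the power $4/3$ of the slope of the input, and bending the contours raises it.

The results are asymptotic. They require a coupling close to threshold and a stimulus that is smooth on the scale of the kernel. They do not cover fine gratings or sharp edges, where the response to a step studied in \cite{TPC} competes with the present mechanism; compare the change of orientation at steep ramps found in \cite{RBZ}. The illusory stripes are concentrated in bands around the contours, and we do not claim that stripes on different contours join into complete circles. With adaptation, it remains open to bound the amplitude from below and to determine when a single direction of rotation is selected.

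\appendix
\section{Complement results}

\subsection{Computation of the threshold}

\begin{proof}[Proof of Proposition~\ref{pro:spectrum}(1)]
The two infima agree by density. For $\lambda=0$, functions that are wide in $X$ and narrow in $Y$ show that the infimum is $0$. For $\lambda>0$, the substitution $X=\lambda^{-1/3}X'$, $Y=\lambda^{1/3}Y'$ turns $q_\lambda$ into $\lambda^{2/3}q_1$. So let $\lambda=1$, and write
\[
\psi(X,Y)=e^{i(k\varkappa X\widetilde Y+k\varkappa^2X^3/6)}\phi(X,\widetilde Y),\qquad\widetilde Y=Y-\tfrac12\varkappa X^2 .
\]
With $\varkappa_1=2k^2\varkappa$, a direct computation gives
\[
q_1(\psi)=d\,\|(2ik\partial_X+\partial_{\widetilde Y}^2-\varkappa_1\widetilde Y)\phi\|^2+\beta p^2\|\widetilde Y\phi\|^2 .
\]
Take the Fourier transform, with variables $(\sigma,s)$ dual to $(X,\widetilde Y)$. Put $Q=2k\sigma+s^2$ and $H=\beta p^2+d\varkappa_1^2$. Completing the square,
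\begin{align*}
q_1(\psi)&=d\,\|(Q+i\varkappa_1\partial_s)\widehat\phi\|^2+\beta p^2\|\partial_s\widehat\phi\|^2\\
&=H\Big\|\Big(i\partial_s+\frac{d\varkappa_1}HQ\Big)\widehat\phi\Big\|^2+\frac{d\beta p^2}H\|Q\widehat\phi\|^2 .
\end{align*}
Multiplication by a polynomial phase removes $Q$ from the first term. All these transformations are unitary and preserve the Schwartz space. We are left with the operators
\[
-H\partial_s^2+\frac{4d\beta p^2}H\Big(\frac{s^2}2+k\sigma\Big)^2,\qquad\sigma\in\R .
\]
By dilation, the infimum of their spectra is $H^{2/3}(4d\beta p^2/H)^{1/3}\Lambda_M=\Lambda$. Functions concentrated near a suitable value of $\sigma$ approach this infimum.
\end{proof}

Let $\varsigma(\xi)=2k(\xi_1-k)+\xi_2^2$. The change of variables in \eqref{eq:packet} gives the exact identity
\begin{equation}\label{eq:model}
d\,\|\varsigma(D)\psi_\eps\|^2+\beta p^2\|P\psi_\eps\|^2=\ell^{-2}\,\frac{q_\lambda(\psi)}{\|\psi\|^2}\,\|\psi_\eps\|^2 .
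\end{equation}

\begin{proof}[Proof of Proposition~\ref{pro:spectrum}(2)]
Let $L=-\Delta-k^2$, whose symbol is $\varsigma+(\xi_1-k)^2$. For fixed $\psi$,
\[
\|L\psi_\eps\|\le C\ell^{-1}\|\psi_\eps\|,\qquad\|(L-\varsigma(D))\psi_\eps\|+\|L^2\psi_\eps\|\le C\ell^{-2}\|\psi_\eps\| .
\]
By \eqref{eq:symbol}, $\langle\cA\psi_\eps,\psi_\eps\rangle\le d\|L\psi_\eps\|^2+C\|L\psi_\eps\|\,\|L^2\psi_\eps\|$. On $\supp\psi_\eps$ we have $P=O(1/\ell)$, so \eqref{eq:taylor} gives $I-pP=o(1/\ell)$. The claim follows from \eqref{eq:model}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:spectrum}(3)]
The statement does not involve $\delta$, so we take $\ell^{-2}=\Lambda_*\eps^{4/3}$ and $\theta=\Lambda_*\eps^{1/3}$. We may assume that $v$ is real. By \eqref{eq:IMS2}, it suffices to treat $v$ supported in a disc of radius $R\ell$, for each fixed $R\ge1$, and then to let $R\to\infty$. We may also assume that $\|v\|=1$ and $\langle\cA v,v\rangle+\int Vv^2\le\ell^{-2}$.

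The disc then contains a point where $|I|\le C/\ell$. By \eqref{eq:dist}, this point is within $C\theta\ell\le\ell$ of some $x_0\in\Gamma_\eps$. So $v$ is supported in $B(x_0,3R\ell)$, where $V=\beta I^2$. In particular $\|v\|_*^2\le2$. In adapted coordinates, \eqref{eq:taylor} gives $\|Iv\|=p\|Pv\|+o(1/\ell)$.

Let $m_\pm(\xi)=\chi_0(\eps^{-1/4}(\xi\mp ke_1))$ and $v_\pm=m_\pm(D)v$. The $v_\pm$ are Schwartz functions, and $m_+^2+m_-^2\le1$. By Lemma~\ref{lem:uncertainty},
\[
\|v_+\|^2+\|v_-\|^2\ge1-C\theta\eps^{-1/4}=1-o(1).
\]
By \eqref{eq:commutator}, $\|[P,m_\pm(D)]v\|\le C\eps^{3/4}=o(1/\ell)$. Hence
\[
\|Pv_+\|^2+\|Pv_-\|^2\le\|Pv\|^2+o(\ell^{-2}).
\]
On $\supp m_+$ we have $|\varsigma|\le C\eps^{1/4}$ and $|\xi_1-k|\le C(|\varsigma|+\eps^{1/2})$. Thus $(\xi_1-k)^2\le C(\eps^{1/4}|\varsigma|+\eps)$, and \eqref{eq:symbol} gives
\[
\alpha(|\xi|^2)\ge(1-o(1))\,d\,\varsigma(\xi)^2-o(\ell^{-2}).
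\]
Every Schwartz function has the form \eqref{eq:packet}, and $\ell^{-2}\lambda^{2/3}=\eps^{4/3}$. So \eqref{eq:model} and item (1) yield
\[
\langle\cA v_+,v_+\rangle+\beta p^2\|Pv_+\|^2\ge\Lambda(\eps x_0)\eps^{4/3}\|v_+\|^2-o(\ell^{-2}).
\]
The same holds for $v_-$, by complex conjugation. Adding the two inequalities gives $\cE(v)\ge(\Lambda_*-o(1))\eps^{4/3}$.
\end{proof}

\subsection{The bilinear estimate}

The proof uses the Cauchy--Schwarz argument familiar from dispersive equations; see, for instance, \cite{KPV}.

\begin{proof}[Proof of Lemma~\ref{lem:bilinear}]
Let $m(\zeta)=1+\ell^2\alpha(|\zeta|^2)$, so that $\int m|\widehat v|^2\le\|v\|_*^2$. For $k/2\le|\xi|\le3k/2$, split the integral
\[
2\pi\,\widehat{v^2}(\xi)=\int\widehat v(\zeta)\,\widehat v(\xi-\zeta)\,d\zeta
\]
at $|\zeta|=4k$. In the outer part both frequencies exceed $2k$, so this part is at most $C\ell^{-2}\|v\|_*^2$ for each $\xi$. By the Cauchy--Schwarz inequality, the squared $L^2$ norm of the inner part is at most $\|v\|_*^4\sup_\xi\Sigma(\xi)$, where
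\[
\Sigma(\xi)=\int_{|\zeta|\le4k}\frac{d\zeta}{m(\zeta)\,m(\xi-\zeta)} .
\]
It remains to show that $\Sigma\le C\ell^{-2}$. Put $r_1=|\zeta|$ and $r_2=|\xi-\zeta|$. If one of them lies outside $[7k/8,9k/8]$, the integrand is at most $C\ell^{-2}$. Otherwise, the triangle with sides $r_1,r_2,|\xi|$ is uniformly nondegenerate. The map $\zeta\mapsto(r_1,r_2)$ is then two-to-one, with Jacobian bounded away from zero. By \eqref{eq:symbol}, this region contributes at most
\[
C\Big(\int_\R\frac{ds}{1+c\ell^2s^2}\Big)^2\le C\ell^{-2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Amari} S. Amari, \emph{Dynamics of pattern formation in lateral-inhibition type neural fields}, Biol. Cybernet. 27 (1977), 77--87.

\bibitem{BT} V. A. Billock and B. H. Tsou, \emph{Neural interactions between flicker-induced self-organized visual hallucinations and physical stimuli}, Proc. Natl. Acad. Sci. USA 104 (2007), 8490--8495.

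\bibitem{BP} M. V. Bolelli and D. Prandi, \emph{Neural field equations with time-periodic external inputs and some applications to visual processing}, arXiv:2407.17294.

\bibitem{Coelho} D. L. Coelho, E. Vitral, J. Pontes and N. Mangiavacchi, \emph{Stripe patterns orientation resulting from nonuniform forcings and other competitive effects in the Swift--Hohenberg dynamics}, Physica D 427 (2021); arXiv:2008.00319.

\bibitem{CE} R. Curtu and B. Ermentrout, \emph{Pattern formation in a network of excitatory and inhibitory cells with adaptation}, SIAM J. Appl. Dyn. Syst. 3 (2004), 191--231.

\bibitem{CFKS} H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, \emph{Schr\"odinger Operators}, Springer, 1987.

\bibitem{EC} G. B. Ermentrout and J. D. Cowan, \emph{A mathematical theory of visual hallucination patterns}, Biol. Cybernet. 34 (1979), 137--150.

\bibitem{HL} B. Helffer and M. L\'eautaud, \emph{On critical points of eigenvalues of the Montgomery family of quartic oscillators}, arXiv:2209.13923.

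\bibitem{HM} T. W. Hiscock and S. G. Megason, \emph{Orientation of Turing-like patterns by morphogen gradients and tissue anisotropies}, Cell Systems 1 (2015), 408--416.

\bibitem{KPV} C. E. Kenig, G. Ponce and L. Vega, \emph{A bilinear estimate with applications to the KdV equation}, J. Amer. Math. Soc. 9 (1996), 573--603.

\bibitem{MacKay} D. M. MacKay, \emph{Moving visual images produced by regular stationary patterns}, Nature 180 (1957), 849--850.

\bibitem{MN} B. A. Malomed and A. A. Nepomnyashchy, \emph{Two-dimensional stability of convection rolls in the presence of a ramp}, Europhys. Lett. 21 (1993), 195--200.

\bibitem{Mont} R. Montgomery, \emph{Hearing the zero locus of a magnetic field}, Comm. Math. Phys. 168 (1995), 651--675.

\bibitem{NW} A. C. Newell and J. A. Whitehead, \emph{Finite bandwidth, finite amplitude convection}, J. Fluid Mech. 38 (1969), 279--303.

\bibitem{Nicks} R. Nicks, A. Cocks, D. Avitabile, A. Johnston and S. Coombes, \emph{Understanding sensory induced hallucinations: from neural fields to amplitude equations}, SIAM J. Appl. Dyn. Syst. 20 (2021), 1683--1714.

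\bibitem{Popov} V. M. Popov, \emph{Hyperstability of Control Systems}, Springer, 1973.

\bibitem{RBZ} L. Rapp, F. Bergmann and W. Zimmermann, \emph{Pattern orientation in finite domains without boundaries}, EPL 113 (2016), 28006.

\bibitem{Shub} M. Shub, \emph{Global Stability of Dynamical Systems}, Springer, 1987.

\bibitem{TPC} C. Tamekue, D. Prandi and Y. Chitour, \emph{A mathematical model of the visual MacKay effect}, arXiv:2311.07338.

\bibitem{TPC2} C. Tamekue, D. Prandi and Y. Chitour, \emph{Reproducibility via neural fields of visual illusions induced by localized stimuli}, arXiv:2401.09108.

\end{thebibliography}

\end{document}
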